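# Byzantine-Robust Distributed Online Momentum: Tight Regret Bounds under Resonance Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Wu, Ling and Tian proved that local momentum with a robust aggregation rule has stochastic regret $\mathcal O(\kappa^4\log T)$ under Byzantine attacks, where the losses are i.i.d. and $\kappa$ is the condition number. This paper determines how far that bound can be improved by tuning the algorithm. For every translation-equivariant robust rule, and all nonincreasing step sizes and momentum parameters, a single Byzantine participant can force regret $\Omega(\sqrt\kappa\log T)$. Without strong convexity it can force $\Omega(T^{3/5})$, so the Byzantine-free rate $\sqrt T$ is out of reach. The hard losses are scalar quadratics with Gaussian noise, and the attack drives the momentum recursion at resonance. We attain both rates for general smooth losses. We also show that monotonicity is essential: on quadratics, a self-similar non-monotone schedule removes $\kappa$ from the $\log T$ term and restores the rate $\sqrt T$.

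## I. Introduction

In distributed online learning, a server makes sequential decisions from the messages of several participants, some of whom may be Byzantine. The standard defense has two parts. Each honest participant averages its gradients into a momentum vector, which makes the honest messages close to each other. The server then applies a robust aggregation rule, whose error is proportional to their spread.

Dong, Wu, Ling and Tian [1] analyzed the regret of this algorithm for i.i.d. losses whose expectation is $L$-smooth and $\mu$-strongly convex. They obtained $\mathcal O(\sqrt T)$ with constant parameters and $\mathcal O(\log T)$ with diminishing ones. Both bounds carry the factor $\kappa^4$, where $\kappa=L/\mu$. Without Byzantine participants, the $\log T$ term is free of $\kappa$, and the $\sqrt T$ bound needs no strong convexity. This raises a question: *Can a better aggregation rule, better parameters or a better analysis recover the Byzantine-free guarantees?*

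For constant or diminishing parameters, the answer is no. The factor $\kappa^4$ can be lowered to $\sqrt\kappa$ and no further, and the best rate that holds uniformly in $\mu$ is $T^{3/5}$.

The obstruction comes from two attacks. If the momentum has a short memory, the honest messages are spread out, and the attackers can push steadily in one direction. If it has a long memory, the iteration is a weakly damped oscillator, and they can push in rhythm with it. No memory length defends against both.

Section II reviews related works, and Section III states the problem. Sections IV and V give the lower and upper bounds. Section VI constructs the non-monotone schedule, and Section VII concludes. Proofs are in the appendices.

## II. Related works

Local momentum is known to remove the error floor that gradient noise causes in Byzantine-robust optimization [2], [3], [4]. The closest guarantee to ours is in [5]. For smooth Polyak–Łojasiewicz losses, it bounds the last-iterate error with a noise term linear in $\kappa$, while the noise term of its lower bound comes from an instance with $\kappa=1$. The lower bounds of [6] and [7] choose the aggregation rule adversarially, and their noise terms do not grow with $\kappa$. Our lower bound fixes the rule first and then constructs messages against it.

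Other algorithms reach optimization error of order $T^{-1/2}$ on smooth convex losses, up to logarithms. The work of [8] assumes bounded noise and lets the server track each participant. The work of [9] uses two momenta and assumes that each sampled loss is smooth. Our lower bound concerns the algorithm of [1] and is not information-theoretic.

Several of our tools have precedents. Small persistent perturbations are the attack of [10], and aggregation errors are treated as gradient errors in [12]. Sinusoidal worst-case errors for constant-parameter momentum appear in the $H_\infty$ analysis of [11]. There the errors enter before the momentum average. Here they enter after it, their size depends on the schedule, and the parameters vary with time.

Our upper bound uses the auxiliary heavy-ball sequence of [13], [14]. Our non-monotone schedule is inspired by fractal Chebyshev steps [15] and has the recursive pattern of silver steps [16]. Sample allocation for long steps under stochastic noise is studied in [17]. Table I summarizes the results.

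**Table I.** Leading regret term of the best schedule, for fixed numbers of participants. The middle column is in units of $\sigma^2/\mu$, where $\sigma^2$ bounds the gradient variance.

| | strongly convex | convex |
|---|---|---|
| Byzantine-free | $\mathcal O(\log T)$ | $\mathcal O(\sqrt T)$ |
| Bound of [1] | $\mathcal O(\kappa^4\log T)$ | none |
| Monotone schedules (Theorems 1, 2) | $\Theta(\sqrt\kappa\log T)$ | $\Theta(T^{3/5})$ |
| Non-monotone, quadratics (Theorem 3) | $\mathcal O(\log T)$ | $\mathcal O(\sqrt T)$ |

## III. Problem Statement

There are $n$ participants: a set $\mathcal H$ of $h$ honest ones and a fixed set $\mathcal B$ of $b$ Byzantine ones, with $1\le b<n/2$ and $\alpha=b/n$. At step $t$ the server announces $w_t\in\mathbb R^d$, and each $j\in\mathcal H$ draws a fresh independent loss $f_t^j$ from a distribution $\mathcal D$ with expectation $F$. For a horizon $T\ge2$, the stochastic regret is
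$$S_T=\sum_{t=1}^T\mathbb E\big[F(w_t)-\min F\big].$$

Starting from $m_0^j=0$, the algorithm of [1] runs
$$m_t^j=\nu_t\nabla f_t^j(w_t)+(1-\nu_t)m_{t-1}^j,\qquad z_{t+1}^j=w_t-\eta_tm_t^j\qquad(j\in\mathcal H),$$
$$w_{t+1}=AGG(z_{t+1}^1,\dots,z_{t+1}^n).$$
The Byzantine messages may depend on $\mathcal D$ and on everything that has happened, but not on future losses.

A *schedule* is a deterministic sequence of step sizes $\eta_t\ge0$ and momentum parameters $\nu_t\in(0,1]$. It may depend on $T$, the rule and all problem constants. It is *monotone* if both sequences are positive and nonincreasing.

**Definition 1.** A Borel rule $AGG$ is *robust bounded* [1] if, for all inputs and every set $\mathcal H$ of $h$ indices,
$$\|AGG(z^1,\dots,z^n)-\bar z\|\le C_\alpha\max_{j\in\mathcal H}\|z^j-\bar z\|,\qquad \bar z=\frac1h\sum_{j\in\mathcal H}z^j.$$
It is *equivariant* if adding the same vector to all inputs adds that vector to the output.

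Coordinate-wise median, trimmed mean, geometric median, Krum, Phocas and FABA are equivariant when ties are broken consistently. Centered clipping with finitely many inner iterations uses the previous decision and is not covered.

**Assumption 1 (Smoothness and convexity).** $F$ is $L$-smooth and $\mu$-strongly convex, where $\mu=0$ means convex. It has a minimizer $w^*$ with $\|w_1-w^*\|\le D$.

**Assumption 2 (Bounded variance).** For every $w$, $\mathbb E\nabla f_t^j(w)=\nabla F(w)$ and $\mathbb E\|\nabla f_t^j(w)-\nabla F(w)\|^2\le\sigma^2$.

Each honest momentum is a common vector plus a noise term of mean square at most $\sigma^2r_t^2$, where
$$r_0=0,\qquad r_t^2=(1-\nu_t)^2r_{t-1}^2+\nu_t^2 .$$
We take $\sigma,D>0$. In all statements and proofs, $c>0$ and the constants in $\mathcal O(\cdot)$ are absolute and may change from line to line.

## IV. Stochastic Regret Lower Bounds of Byzantine-Robust Distributed Online Momentum

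Let $\bar S_T$ be the supremum of $S_T$ over all distributions satisfying Assumptions 1 and 2, all sets $\mathcal B$ and all attacks. Define
$$\epsilon=\frac{\alpha\sigma}{10\sqrt{\log(2n)}} .$$

**Theorem 1.** *Fix any dimension, any equivariant robust bounded rule and any monotone schedule. If $0<\mu\le L/2$, then*
$$\bar S_T\ge c\,\Lambda\log\Big(1+\frac{\mu D^2T}{\Lambda}\Big),\qquad \Lambda=\frac{\epsilon^2\sqrt\kappa}{\mu}. \tag{1}$$
*If $\mu=0$, then*
$$\bar S_T\ge c\min\big\{LD^2T,\ (\epsilon^4LD^6)^{1/5}\,T^{3/5}\big\}. \tag{2}$$
*Both bounds already hold for quadratic losses with additive Gaussian gradient noise.*

The proof is in Appendix A. Its first step shows that, whatever the rule, the attackers control the linear system
$$p_t=(1-\nu_t)p_{t-1}+\nu_t\lambda x_t,\qquad x_{t+1}=x_t-\eta_tp_t+u_t,\qquad p_0=0, \tag{3}$$
through any input with $|u_t|\le\epsilon\eta_tr_t$. Here $\lambda\in[\mu,L]$ is the curvature, and step $t$ costs $\frac\lambda2x_t^2$. The following example illustrates the two attacks.

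**Example 1.** Take constant parameters $\eta\le1/L$ and $\nu\le1/2$. Then $r_t^2\to\nu/(2-\nu)$, so the input may eventually have amplitude $U$ of order $\epsilon\eta\sqrt\nu$. The periodic response of (3) to $u_t=U\cos\omega t$ has amplitude
$$U\,\frac{|1-(1-\nu)e^{-i\omega}|}{|\lambda\eta\nu-(2-\nu)(1-\cos\omega)+i\nu\sin\omega|}.$$

For $\lambda=\mu$ and $\omega=0$, the amplitude is $U/(\mu\eta)$, and the cost per step has order $\epsilon^2\nu/\mu$. For $\lambda=L$, choose $\omega$ to cancel the real part of the denominator. The amplitude is then at least $U/(2\nu)$, and the average cost has order at least $\epsilon^2L\eta^2/\nu$.

Whatever $\nu$ is, one of these costs has order at least $\epsilon^2\sqrt\kappa\,\eta$. Forgetting the initial point requires step sizes that sum to about $\mu^{-1}\log T$, which suggests (1).

A time-varying schedule has no fixed resonant frequency. The proof therefore replaces this calculation by a determinant identity.

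## V. Matching Stochastic Regret Upper Bounds

Let $\bar z_{t+1}$ be the mean of the honest messages. We measure a robust bounded rule by a constant $\delta$ such that, under every schedule and attack,
$$\mathbb E\|w_{t+1}-\bar z_{t+1}\|^2\le\delta^2\eta_t^2r_t^2 . \tag{4}$$
We write $\hat\delta=\delta+\sigma/\sqrt h$.

Bounding the squared maximum in Definition 1 by a sum shows that $\delta^2=hC_\alpha^2\sigma^2$ always works. This is the quantity that appears in [1]. For trimmed mean, the squared error is at most $\frac{6\alpha(1-\alpha)}{(1-2\alpha)^2}$ times the empirical variance of the honest messages [4]. Hence it has $\delta^2=\mathcal O(\alpha\sigma^2)$ when $\alpha\le1/4$.

**Theorem 2.** *Under Assumptions 1 and 2 and (4), set $\nu_t=1-\theta_t/(\eta_t+\theta_{t+1})$. If $\mu>0$, the choice $\theta_t=1/\sqrt{\mu L}$, $\eta_t=(8L+\mu t/32)^{-1}$ gives*
$$S_T=\mathcal O\Big(\sqrt\kappa\,LD^2+\Big(\frac{\sigma^2}h+\sqrt\kappa\,\delta^2\Big)\frac{\log T}\mu\Big). \tag{5}$$
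*If $\mu=0$, the choice $\eta_t=\eta$, $\theta_t=\min\{\sqrt{\eta T/L},(t-1)\eta/4\}$, with $1/\eta=10L+\hat\delta\sqrt T/D+(\delta^4LT^3/D^4)^{1/5}$, gives*
$$S_T=\mathcal O\big(LD^2+\hat\delta D\sqrt T+(\delta^4LD^6)^{1/5}\,T^{3/5}\big). \tag{6}$$
*Both schedules are monotone.*

The proof is in Appendix B. In (5) the ratio $\nu_t/\eta_t$ has order $\sqrt{\mu L}$, whereas [1] uses order $L^2/\mu$.

For fixed $n$, $b$ and rule, the leading terms of Theorems 1 and 2 as $T\to\infty$ agree in $T$, $L$, $\mu$, $\sigma$ and $D$. On the Gaussian instances of Theorem 1, (4) holds with $\delta=\mathcal O(C_\alpha\sigma\sqrt{\log n})$. For FABA with $\alpha\le1/4$, where $C_\alpha=\mathcal O(\alpha)$ [1], the Byzantine terms on these instances also agree in $\alpha$, up to logarithms of $n$.

## VI. Stochastic Regret Bounds with A Non-Monotone Schedule

The next construction shows that Theorem 1 cannot be extended to all schedules on its class of hard instances.

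**Example 2.** A *phase* $(\eta,N)$ consists of $\lceil N\rceil$ steps with momentum parameters $1,\frac12,\frac13,\dots$ and step sizes $0,\dots,0,\eta$. It is one minibatch gradient step. Fix $\rho=10/3$ and a base step size $\eta_\circ$. Let the block $\mathsf B_{-1}(N)$ be empty, and let $\mathsf B_k(N)$ be the concatenation
$$\mathsf B_{k-1}\big(\tfrac29N\big),\qquad\text{phase }\big(\rho^k\eta_\circ,\tfrac1{36}N\big),\qquad\mathsf B_{k-1}\big(\tfrac34N\big).$$
The phases just before a long step use large batches, so the long step has little error to amplify. The phases just after it use small batches, so its overshoot is removed before much regret accumulates.

**Theorem 3.** *Under Assumptions 1 and 2 and (4), suppose that $F$ is quadratic. There are schedules made of these blocks, depending only on $T,L,\mu,D,\hat\delta$, such that*
$$S_T=\mathcal O\Big(\kappa^{1/4}LD^2+\frac{\hat\delta^2}\mu\log T\Big)\ \text{ if }\mu>0,\qquad S_T=\mathcal O\big(LD^2T^{1/5}+\hat\delta D\sqrt T\big)\ \text{ if }\mu=0 .$$

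The proof is in Appendix C. Together with (2), the theorem shows that one Byzantine participant makes every monotone schedule polynomially suboptimal on convex quadratics.

## VII. Conclusions

With monotone schedules, the optimal regret of Byzantine-robust online momentum has order $\sqrt\kappa\log T$ for strongly convex losses and $T^{3/5}$ for convex ones. Changing the equivariant robust rule does not change these orders, but non-monotone schedules do on quadratics.

Two questions are not settled here. One is the best non-monotone schedule for non-quadratic losses. The other is the exact dependence on $\alpha$ when only the noise variance is bounded.

## Appendix A: Proof of Theorem 1

We use four supporting lemmas, which are proved in Appendix D. Call an input *admissible* if $|u_t|\le\epsilon\eta_tr_t$ for all $t$. Its *response* is the solution of (3) with $x_1=0$.

The first lemma reduces the problem to (3).

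**Lemma 1.** *For $\lambda\in[\mu,L]$, $|x_1|\le D$ and any admissible input, the solution of (3) satisfies $\bar S_T\ge\frac\lambda2\sum_{t\le T}x_t^2$.*

Admissible inputs with disjoint supports can be added with independent random signs. The cross terms then vanish in expectation, so their responses $x^{(i)}$ satisfy
$$\bar S_T\ge\frac\lambda2\sum_i\sum_{t\le T}\big(x_t^{(i)}\big)^2. \tag{7}$$

Let $K(t,s)$ be the value of $x_t$ when $x_s=1$, $p_{s-1}=0$ and there is no input. The response to $u$ is $x_t=\sum_{s=2}^tK(t,s)u_{s-1}$. Define
$$\pi_{s,t}=1-\prod_{i=s}^t(1-\nu_i),\qquad\pi_t=\pi_{1,t},\qquad\gamma_t=\eta_t\pi_t,\qquad\tau_t=\pi_t^2/r_t^2 .$$
Here $\gamma_t$ is the effective step size and $\tau_t$ is the effective number of samples in the momentum. Admissibility reads $|u_t|\le\epsilon\gamma_t/\sqrt{\tau_t}$. Note that $\pi_{s,t}\le\min\{\pi_t,\sum_{i=s}^t\nu_i\}$.

**Lemma 2.** *(a) We have $\tau_1=1$, $\tau_{t+1}\le\tau_t+1$ and $\nu_t\tau_t\le2$. The sequence $\pi_t$ is nondecreasing, while $\pi_t/t$ and $\gamma_t/t$ are nonincreasing.*

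*(b) If $\lambda\sum_{k=s}^{t-1}\eta_k\pi_{s,k}\le\frac12$, then $K(k,s)\in[\frac12,1]$ for $s\le k\le t$.*

The third lemma is the resonance attack. Within the memory of the momentum, suitably signed inputs add up, however large the curvature is.

**Lemma 3.** *Suppose that $\ell=1$ or $\ell\nu_a\le\frac12$. For every $\lambda>0$, there is an input supported on $[a,a+\ell)$, with $|u_t|\le\eta_t$, whose response satisfies*
$$\sum_{t=a+1}^{a+\ell}x_t^2\ge c\,\eta_{a+\ell-1}^2\,\ell^3 .$$

The fourth lemma limits how fast the initial point is forgotten.

**Lemma 4.** *If $\lambda$ is uniform on $[\mu,2\mu]$, then $\mathbb E_\lambda K(t,1)^2\ge\exp(-64\mu\sum_{k<t}\gamma_k)$.*

We now prove the theorem, starting with $\mu>0$. Put
$$T_0=\lfloor T/2\rfloor,\qquad g_t=\eta_{2t-1}\pi_t,\qquad y=\mu\sum_{t\le2T_0}\gamma_t .$$
By Lemma 2(a), $g_t\le\gamma_t$ and $\gamma_{2t-1},\gamma_{2t}\le2g_t$. Hence $\sum_{t\le T_0}g_t\ge y/(4\mu)$.

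**Step 1: Resonance at $\lambda=L$.** Cover $\{1,\dots,T_0\}$ by consecutive intervals $[a,a+\ell)$ with $a\le T_0$ and $\ell=\lceil\tau_a/8\rceil$. Then $\ell\le a$, so $a+\ell\le T$. If $\ell\ge2$, then $\ell\le\tau_a/4$ and $\ell\nu_a\le\frac12$, so Lemma 3 applies.

On such an interval, $\tau_t\le9\ell$, $\pi_t\ge\pi_a$ and $g_t\le2\eta_{a+\ell-1}\pi_a$. The input of Lemma 3, multiplied by $\epsilon\pi_a/(3\sqrt\ell)$, is therefore admissible. The squares of its response sum to at least $c\epsilon^2\pi_a^2\eta_{a+\ell-1}^2\ell^2$, while $\sum_{a\le t<a+\ell}g_t^2\tau_t\le36\pi_a^2\eta_{a+\ell-1}^2\ell^2$. By (7),
$$\bar S_T\ge cL\epsilon^2\sum_{t\le T_0}g_t^2\tau_t . \tag{8}$$

**Step 2: Steady pushing at $\lambda=\mu$.** Partition $\{1,\dots,T_0\}$ from left to right into intervals $I$, each as long as possible subject to $|I|=1$ or $\mu\sum_I\gamma_t\le\frac1{10}$. On any two consecutive intervals, $\mu\sum\gamma_t>\frac1{10}$. Thus there are at most $1+20y$ intervals.

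Fix $I$, let $a$ be its last element, and use the input $u_s=\epsilon g_s/\sqrt{\tau_s}$ on $I$. We claim that $K(t,s+1)\ge\frac12$ for $s\in I$ and $a<t\le a+|I|$.

This is trivial if $|I|=1$. Otherwise, since $\gamma_t/t$ is nonincreasing, we have $\sum_I\gamma_t\ge|I|\gamma_a/2$ and $\gamma_t\le2\gamma_a$ for $a<t\le2a$. The sum of $\mu\gamma_t$ over $I$ and the next $|I|$ steps is then at most $5\mu\sum_I\gamma_t\le\frac12$, and Lemma 2(b) proves the claim.

Since $a+|I|\le T$, (7) gives
$$\bar S_T\ge\frac{\mu\epsilon^2}8\sum_I|I|\Big(\sum_{t\in I}\frac{g_t}{\sqrt{\tau_t}}\Big)^2 . \tag{9}$$

**Step 3: Eliminating $\tau_t$.** Two applications of the Cauchy–Schwarz inequality give
$$\Big(\sum_Ig_t\Big)^2\le\Big(\sum_I\frac{g_t}{\sqrt{\tau_t}}\Big)\Big(\sum_Ig_t\sqrt{\tau_t}\Big)\le\sqrt{|I|}\Big(\sum_I\frac{g_t}{\sqrt{\tau_t}}\Big)\Big(\sum_Ig_t^2\tau_t\Big)^{1/2}.$$
Sum over $I$ and apply Cauchy–Schwarz on both sides. The left side is at least $(y/4\mu)^2/(1+20y)$. By (8) and (9), the right side is at most $\bar S_T/(c\epsilon^2\sqrt{\mu L})$. Therefore
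$$\bar S_T\ge c\Lambda\,\frac{y^2}{1+y}. \tag{10}$$

**Step 4: The initial point.** Put $X=\mu D^2T/\Lambda$. Lemmas 1 and 4, with $x_1=D$ and no input, give $\bar S_T\ge\frac12\Lambda Xe^{-64y}$.

If $128y\le1+\log(1+X)$, this is at least $c\Lambda X/\sqrt{1+X}\ge c\Lambda\log(1+X)$. Otherwise $y^2/(1+y)\ge y/129\ge c\log(1+X)$, and (10) applies. This proves (1).

Finally, let $\mu=0$. The class of losses contains the $\mu'$-strongly convex ones for each $\mu'\in(0,L/2]$. Thus (1) gives
$$\bar S_T\ge c\min\{\epsilon^2\sqrt L\,\mu'^{-3/2},\ \mu'D^2T\}.$$
Choosing $\mu'=\min\{L/2,(\epsilon^2\sqrt L/(D^2T))^{2/5}\}$ proves (2). ∎

## Appendix B: Proof of Theorem 2

Take $w^*=0$, and let $\bar m_t$ be the mean honest momentum. Define
$$a_t=\eta_t+\theta_{t+1}-\theta_t,\qquad k_t=\theta_t/\eta_{t-1},\qquad y_t=w_t-\theta_t\bar m_{t-1},$$
so that $\nu_t=a_t/(a_t+\theta_t)$. Let $Y_t=\mathbb E\|y_t\|^2$ and $\Delta_t=\mathbb E[F(w_t)-F(0)]$. Set $w_0=w_1$, and define $\eta_0$ by the same formula as $\eta_t$.

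In both schedules, $a_t\le1/(8L)$, $a_t$ is nonincreasing and $\theta_t$ is nondecreasing. Hence both are monotone. The following lemma is proved in Appendix D.

**Lemma 5.** *For $t\ge1$,*
$$2a_t\Big[\tfrac34\Delta_t+k_t(\Delta_t-\Delta_{t-1})\Big]\le Y_t-Y_{t+1}+2\eta_t\delta r_t\sqrt{Y_{t+1}}+8La_t\theta_t^2\delta^2r_{t-1}^2+\frac{a_t^2\sigma^2}h. \tag{11}$$

**Case 1: $\mu>0$.** Write $\theta=1/\sqrt{\mu L}$ and $\beta=\mu/32$. Here $a_t=\eta_t$ and $\nu_t\le\eta_t/\theta$. Both $k_t$ and $1/\nu_t$ increase by $\theta\beta\le\frac1{32}$ per step.

Divide (11) by $2\eta_t$, use $\delta r_t\sqrt{Y_{t+1}}\le\frac\beta2Y_{t+1}+\frac{\delta^2r_t^2}{2\beta}$, and sum by parts over $t\le T$. The coefficient of $Y_{T+1}$ is negative, so
$$\frac{23}{32}S_T\le8L\theta\Delta_1+\frac{D^2}{2\eta_1}+\beta\sum Y_t+\frac{20\delta^2}\mu\sum r_t^2+\frac{\sigma^2}{2h}\sum\eta_t . \tag{12}$$

Suppose nonnegative numbers satisfy $X_0=0$ and $X_t\le(1-\nu_t)X_{t-1}+\nu_tv_t$. Then $X_t/\nu_t\le X_{t-1}/\nu_{t-1}-\frac12X_{t-1}+v_t$, and hence $\sum X_t\le2\sum v_t$.

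This applies to $X_t=r_t^2$ with $v_t=\nu_t$, and to $X_t=\mathbb E\|\bar m_t\|^2$ with $v_t=2L\Delta_t+\nu_t\sigma^2/h$. Since $Y_t\le\frac4\mu\Delta_t+2\theta^2\mathbb E\|\bar m_{t-1}\|^2$, we obtain
$$\sum r_t^2\le\frac2\theta\sum\eta_t,\qquad\beta\sum Y_t\le\frac38S_T+\frac{\sigma^2}{8h}\sum\eta_t .$$
Substituting into (12) and using $\Delta_1\le LD^2/2$ gives
$$\frac{11}{32}S_T\le9\sqrt\kappa\,LD^2+\Big(\frac{\sigma^2}h+40\sqrt\kappa\,\delta^2\Big)\sum\eta_t .$$
As $\sum\eta_t\le\frac{32}\mu\log(1+T)$, this proves (5).

**Case 2: $\mu=0$.** Write $\theta=\sqrt{\eta T/L}$. Here $\eta\le a_t\le\frac54\eta$. The weight of the $s$-th gradient in $m_t^j$ is
$$\frac{a_s}{\eta+\theta_{t+1}}\prod_{k=s+1}^t\frac{\theta_k}{\eta+\theta_k}\le\frac{5\eta}{4\theta_{t+1}} .$$
These weights sum to at most one, and $r_t^2$ is the sum of their squares. So $r_t^2\le\frac{5\eta}{4\theta_{t+1}}\le\frac5t+\frac{5\eta}{4\theta}$.

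Sum (11) by parts, using $k_1=0$ and $a_{s+1}k_{s+1}-a_sk_s\le a_s/4$. For every $0\le t\le T$,
$$\eta\sum_{s\le t}\Delta_s+Y_{t+1}\le Q+2P\sqrt{Y^*},\qquad Y^*=\max_{s\le T+1}Y_s,$$
where
$$Q=D^2+13L\theta\eta^2\delta^2T+\frac{2\eta^2\sigma^2T}h,\qquad P=\eta\delta\sum_{s\le T}r_s=\mathcal O\big(\eta\delta(\sqrt T+T\sqrt{\eta/\theta})\big).$$
It follows that $\sqrt{Y^*}\le2P+\sqrt Q$, and then $\eta S_T\le2Q+5P^2$. Thus
$$S_T=\mathcal O\big(D^2/\eta+\hat\delta^2\eta T+\delta^2\sqrt L(\eta T)^{3/2}\big),$$
and the choice of $\eta$ gives (6). ∎

## Appendix C: Proof of Theorem 3

Take $w^*=0$ and write $\|w\|_{\rm rms}=(\mathbb E\|w\|^2)^{1/2}$. The following lemma, proved in Appendix D, analyzes one block.

**Lemma 6.** *Let $\eta_\circ\le\rho^{-4}/L$, $\bar\eta=\rho^K\eta_\circ$ and $N\ge36(9/2)^K$. If $\mathsf B_K(N)$ starts at $w$, its regret is $\mathcal O(N\|w\|_{\rm rms}^2/\bar\eta+\bar\eta\hat\delta^2)$. If also $\mu\bar\eta>1$, it ends at a point $w'$ with*
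$$\|w'\|_{\rm rms}\le\tfrac1{10}\|w\|_{\rm rms}+\mathcal O(\bar\eta\hat\delta/\sqrt N).$$

We also use the numerical inequality $9/2<\rho^{5/4}$.

**Case 1: $\mu>0$.** Let $\eta_\circ=\rho^{-4}/L$, and take the least $K$ with $\mu\bar\eta>1$, so that $\bar\eta\le\rho/\mu$. Run $\mathsf B_K(N_i)$ for $i=0,1,\dots$, where $N_i=36\cdot2^i(9/2)^K$. Then $N_0=\mathcal O(\kappa^{5/4})$.

Let $w^{(i)}$ be the starting point of block $i$, and let $X_i=\sqrt{N_i}\|w^{(i)}\|_{\rm rms}$. By Lemma 6, $X_{i+1}\le X_i/7+\mathcal O(\hat\delta/\mu)$, and block $i$ has regret $\mathcal O(\mu X_i^2+\hat\delta^2/\mu)$. Block $i$ lasts at least $2^i$ steps, so $\mathcal O(\log T)$ blocks cover the horizon. Summing gives $\mathcal O(\mu N_0D^2+\hat\delta^2\mu^{-1}\log T)$, as claimed.

**Case 2: $\mu=0$.** Take the largest $K$ with $(9/2)^K\le T$, so that $\rho^{K+1}>T^{4/5}$. Let $\eta_\circ=\min\{\rho^{-4}/L,\ \rho^{-K}D\sqrt T/\hat\delta\}$. The block $\mathsf B_K(36T)$ lasts at least $T$ steps, and Lemma 6 gives the bound. ∎

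## Appendix D: Proof of Supporting Lemmas

### A. Proof of Lemma 1

We treat $d=1$. For $d>1$, use $F=\frac\lambda2\|w-w^*\|^2$, and confine the noise and the attack to the first coordinate. By equivariance, that coordinate follows a scalar equivariant robust bounded rule.

We first show that the attackers can move the output of any such rule. For $|S|\le b$, let $A^S(z)$ be the supremum of $AGG$ over all changes of the inputs indexed by $S$. It is an equivariant function of the remaining inputs. Definition 1 gives $|A^S(z)|\le(1+2C_\alpha)\max_{j\notin S}|z_j|$. Such a supremum of a Borel function is universally measurable and is attained, to any prescribed accuracy, by a universally measurable selection [18, Props. 7.47 and 7.50].

Let $M=2\sqrt{\log(2n)}$. For $Z\sim\mathcal N(0,v^2I_n)$ and an independent uniformly random $\mathcal B$ of size $b$, we claim that
$$\mathbb E\big[A^{\mathcal B}(Z)-AGG(Z)\big]\ge\frac{\alpha v}{2M}. \tag{13}$$

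The proof is a truncated form of Stein's identity. By rescaling, assume $v=1$. Let $\varphi$ be the standard normal density and $\psi=(\varphi-\varphi(M))_+$. Then $|\psi'|\le M\varphi$ almost everywhere, and
$$1-\int\psi\le2(M+1/M)\varphi(M)\le Me^{-M^2/2}\le\frac1{2n}.$$

Fix $|S|<b$ and put $\Psi(z)=\prod_{j\notin S}\psi(z_j)$, so that $\int\Psi\ge\frac12$. Equivariance gives
$$\int A^S(z)\Psi(z-s\mathbf 1)\,dz=\int A^S\Psi+s\int\Psi .$$
Since $\Psi$ is Lipschitz with compact support, we may differentiate at $s=0$. As $A^{S\cup\{j\}}$ dominates $A^S$ and does not depend on $z_j$,
$$\frac12\le-\sum_{j\notin S}\int A^S\partial_j\Psi=\sum_{j\notin S}\int\big(A^{S\cup\{j\}}-A^S\big)\partial_j\Psi\le M\sum_{j\notin S}\mathbb E\big[A^{S\cup\{j\}}(Z)-A^S(Z)\big].$$
So adding a uniformly random new index to $S$ raises $\mathbb EA^S(Z)$ by at least $1/(2Mn)$. Doing this $b$ times proves (13).

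Now take the losses $\frac\lambda2(w-w^*)^2+\xi w$ with $\xi\sim\mathcal N(0,\sigma^2)$. Draw $\mathcal B$ uniformly once, and let each Byzantine participant privately simulate an honest one. Define $P_0=0$ and $P_t=(1-\nu_t)P_{t-1}+\nu_t\lambda(w_t-w^*)$.

The true and simulated messages are $w_t-\eta_tP_t+Z_t^j$, where $Z_t\sim\mathcal N(0,\eta_t^2r_t^2\sigma^2I_n)$ depends only on the noises. By equivariance,
$$w_{t+1}=w_t-\eta_tP_t+AGG(Z_t)+G_t,$$
where $G_t$ is the change caused by the attack. Apply a nearly maximizing change with a suitable probability, and otherwise send the simulated messages. By (13), this makes $\mathbb EG_t$ any prescribed number in $[0,2\epsilon\eta_tr_t]$.

Consider two runs, with $w_1-w^*=\pm x_1$ and $\mathbb EG_t=\epsilon\eta_tr_t\pm u_t$. The term $\mathbb E\,AGG(Z_t)$ is the same in both. Half the difference of their values of $\mathbb E(w_t-w^*)$ therefore solves (3), and so equals $x_t$.

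By Jensen's inequality, their values of $\mathbb E(w_t-w^*)^2$ sum to at least $2x_t^2$. One run thus has regret at least $\frac\lambda2\sum x_t^2$ on average over $\mathcal B$, and hence for some fixed $\mathcal B$. ∎

### B. Proof of Lemma 2

(a) We have $\pi_1=r_1=\nu_1$ and $\pi_{t+1}=\sqrt{\tau_t}(1-\nu_{t+1})r_t+\nu_{t+1}$. Cauchy–Schwarz gives $\pi_{t+1}^2\le(\tau_t+1)r_{t+1}^2$.

For $s\le t$ we have $\nu_s^2\ge\frac{\nu_t}2(1-(1-\nu_s)^2)$. Telescoping gives
$$r_t^2=\sum_{s\le t}\nu_s^2\prod_{k=s+1}^t(1-\nu_k)^2\ge\frac{\nu_t}2\big(1-(1-\pi_t)^2\big)\ge\frac{\nu_t}2\pi_t^2 .$$
The increments $\nu_t(1-\pi_{t-1})$ of $\pi_t$, starting from $\pi_0=0$, are nonnegative and nonincreasing. This gives the remaining claims.

(b) As long as $x_s,\dots,x_k\in[0,1]$, we have $0\le p_k\le\lambda\pi_{s,k}$. Hence $x_k-\lambda\eta_k\pi_{s,k}\le x_{k+1}\le x_k$, and the claim follows by induction. ∎

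### C. Proof of Lemma 3

Shift time so that $a=0$, and put $\eta_*=\eta_{\ell-1}$. If $\ell\le3$, the single input $u_0=\eta_0$ suffices. Otherwise let $m=\lfloor\ell/4\rfloor$ and define
$$\Phi(s,q)=\lambda\eta_s\,q\sum_{i=s}^{s+q-1}\nu_i,\qquad\Phi(s,0)=0 .$$
This function is nonincreasing in $s$ and increasing in $q$.

**Case 1: $\Phi(m,m)\le\frac14$.** Lemma 2(b) gives $K(t,s)\ge\frac12$ for $m\le s\le t\le2m$. The input $u_{s-1}=\eta_*$ for $m\le s\le2m$ yields $x_t\ge\frac12(t-m+1)\eta_*$ on this range, which suffices.

**Case 2: $\Phi(m,m)>\frac14$.** Consider the matrix
$$H(t,s)=\eta_sK(t,s),\qquad 1\le s\le2m<t\le4m .$$
We show that it has many large $2\times2$ minors, and then extract one good input.

For $1\le s\le m$, let $q_s\le m$ be the least $q$ with $\Phi(s,q)>\frac14$. It is nondecreasing in $s$. Fix such an $s$ and a time $t\in(2m,3m]$, and write $q=q_s$ and $s'=s+q$. Let $(x,p)$ and $(x',p')$ be the solutions that define $K(\cdot,s)$ and $K(\cdot,s')$.

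By (3), the Wronskian $V_k=x_k'p_k-x_kp_k'$ satisfies $V_{s'}=(1-\nu_{s'})p_{s'-1}$ and $V_k=(1-\nu_k)V_{k-1}$ for $k>s'$. Since $\Phi(s,q-1)\le\frac14$, Lemma 2(b) gives $x_i\ge\frac12$ for $s\le i<s'$. Together with $\ell\nu_0\le\frac12$, this yields
$$V_t=\lambda\sum_{i=s}^{s'-1}\nu_ix_i\prod_{k=i+1}^t(1-\nu_k)\ge\frac\lambda4\sum_{i=s}^{s'-1}\nu_i . \tag{14}$$

For $k\ge t$, set $y_k=x_tx_k'-x_t'x_k$ and $v_k=x_t'p_k-x_tp_k'$. Then
$$y_t=0,\qquad v_t=V_t,\qquad y_{k+1}=y_k+\eta_kv_k,\qquad v_{k+1}=(1-\nu_{k+1})v_k-\lambda\nu_{k+1}y_{k+1}.$$

We claim that $V_t/4\le v_k\le V_t$ for $t\le k<t+q$. If this holds before time $k$, then $0\le y_i\le(q-1)\eta_tV_t$ for $t\le i\le k$. By monotonicity of the schedule,
$$0\le V_t-v_k\le V_t\sum_{i=t+1}^k\nu_i+V_t\,\Phi(s,q-1)\le\tfrac34V_t,$$
which proves the claim by induction.

With (14), we get $y_{t+q}\ge q\eta_*V_t/4\ge\eta_*\Phi(s,q)/(16\eta_s)$. Hence
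$$H(t,s)H(t+q,s')-H(t,s')H(t+q,s)=\eta_s\eta_{s'}y_{t+q}\ge\eta_*^2/64 .$$
The absolute values of these four entries therefore sum to at least $\eta_*/4$.

Since $s\mapsto s+q_s$ is strictly increasing, each of the four positions is an injective function of $(t,s)$. Summing over the $m^2$ pairs gives
$$\sum_{t,s}|H(t,s)|\ge m^2\eta_*/16 . \tag{15}$$

The matrix $H$ has rank at most two, because each column is a linear function of the state $(x_{2m},p_{2m-1})$. Let $\mathcal Z=H[-1,1]^{2m}$. As in Auerbach's lemma, choose $z^1,z^2\in\mathcal Z$ spanning a parallelogram of largest area. If the rank is one, take an endpoint of $\mathcal Z$ and $z^2=0$.

By Cramer's rule, each $z\in\mathcal Z$ equals $c_1z^1+c_2z^2$ with $|c_1|,|c_2|\le1$. Thus, for every row $t$,
$$\sum_s|H(t,s)|=\max_{z\in\mathcal Z}z_t\le|z_t^1|+|z_t^2| .$$
By (15), some $e\in[-1,1]^{2m}$ has $\|He\|_1\ge m^2\eta_*/32$. The input $u_{s-1}=\eta_se_s$ satisfies $|u_{s-1}|\le\eta_{s-1}$ and has response $He$ on $(2m,4m]$. Finally, $\|He\|_2^2\ge\|He\|_1^2/(2m)\ge c\,\eta_*^2\ell^3$. ∎

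### D. Proof of Lemma 4

Without input, (3) becomes
$$x_{k+1}=(1+\beta_k-\lambda\eta_k\nu_k)x_k-\beta_kx_{k-1},$$
where $\beta_1=0$ and $\beta_k=(1-\nu_k)\eta_k/\eta_{k-1}\ge0$. Hence $K(t,1)=\det(J-\lambda E)$ for two matrices of order $t-1$. Here $E=\operatorname{diag}(\eta_k\nu_k)$, and $J$ is symmetric tridiagonal with $J_{kk}=1+\beta_k$ and $J_{k-1,k}=\sqrt{\beta_k}$.

Setting $\lambda=0$ shows that all leading principal minors of $J$ equal one, so $J$ is positive definite. Therefore $K(t,1)=\prod_i(1-\lambda c_i)$ with all $c_i>0$. To first order in $\lambda$ we have $p_k=\lambda\pi_k$, so $\sum_ic_i=\sum_{k<t}\gamma_k$.

Put $a=\mu c_i$. If $a\le\frac14$, then $\log(1-\lambda c_i)\ge-4a$ on $[\mu,2\mu]$. If $a>\frac14$, then
$$\mathbb E_\lambda\log|1-\lambda c_i|\ge\frac1a\int_0^2\log|1-x|\,dx=-\frac2a\ge-32a .$$
Summing over $i$ and applying Jensen's inequality finishes the proof. ∎

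### E. Proof of Lemma 5

Write $w_{t+1}=w_t-\eta_t(\bar m_t+e_t)$, with $e_0=0$. By (4), $\mathbb E\|e_t\|^2\le\delta^2r_t^2$.

Let $\bar g_t$ be the mean honest gradient. Since $(\eta_t+\theta_{t+1})\bar m_t=\theta_t\bar m_{t-1}+a_t\bar g_t$, we have $y_{t+1}+\eta_te_t=y_t-a_t\bar g_t$. Square both sides, drop $\eta_t^2\|e_t\|^2$, and take expectations. Using $\mathbb E\|\nabla F(w_t)\|^2\le2L\Delta_t$,
$$Y_{t+1}-2\eta_t\delta r_t\sqrt{Y_{t+1}}\le Y_t-2a_t\mathbb E\langle\nabla F(w_t),y_t\rangle+a_t^2\Big(2L\Delta_t+\frac{\sigma^2}h\Big).$$

Next, $y_t=w_t+k_t(w_t-w_{t-1})+\theta_te_{t-1}$, and
$$\theta_t|\langle\nabla F(w_t),e_{t-1}\rangle|\le\frac{\|\nabla F(w_t)\|^2}{16L}+4L\theta_t^2\|e_{t-1}\|^2 .$$
By convexity,
$$\mathbb E\langle\nabla F(w_t),y_t\rangle\ge\tfrac78\Delta_t+k_t(\Delta_t-\Delta_{t-1})-4L\theta_t^2\delta^2r_{t-1}^2 .$$
Combining these bounds with $2La_t^2\le a_t/4$ gives (11). ∎

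### F. Proof of Lemma 6

Let $Q$ be the Hessian of $F$. By (4), the decision does not move when $\eta_t=0$. At the last step of a phase $(\eta,N')$, we have $r_t^2=1/\lceil N'\rceil$. So the phase maps $w$ to $(I-\eta Q)w-\eta e$, where $\|e\|_{\rm rms}\le\hat\delta/\sqrt{N'}$.

We use nothing else about the errors $e$. The trajectory is linear in the starting point and the errors. After rescaling $Q$ and $w$, assume $\eta_\circ=\hat\delta=1$.

*Stability.* For an eigenvalue $\lambda$, put $x_k=\rho^k\lambda$. Without errors, $\mathsf B_k$ multiplies the corresponding component by $P_k=(1-x_k)P_{k-1}^2$, where $P_{-1}=1$.

Let $j$ be the least index with $x_j>1$, capped at $K+1$. Let $\mathcal V_j$ be the span of the eigenvectors with this index. On $\mathcal V_j$ we have $\lambda\le\rho^{1-j}$, and $0\le P_k\le1$ for $k<j$.

If $j\le K$, then $j\ge5$ and $x=x_j\in(1,\rho]$. Since $P_j=\prod_{i=0}^j(1-x\rho^{-i})^{2^i}$ and $\sum_{i=2}^5(2/\rho)^i>0.78$,
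$$\rho^2x|P_j|\le\rho^2\cdot(x-1)(1-0.3x)^2\cdot xe^{-0.78x}\le\frac{100}9\cdot\frac{343}{2025}\cdot\frac1{0.78\,e}<0.9 .$$
Here the middle factor is largest at $x=16/9$. For $k>j$, the recursion gives $\rho^2x_k|P_k|\le(\rho^2x_{k-1}|P_{k-1}|)^2$. Consequently,
$$\rho^2x_{j+i}|P_{j+i}|\le0.9^{2^i}\qquad(i\ge0). \tag{16}$$

Fix $j$. Let $\chi_k$ and $\vartheta_k$ be the maxima of $|1-x_k|$ and $\max\{1,|1-x_k|\}|P_{k-1}|$ over the eigenvalues of $\mathcal V_j$. Both are at most one for $k<j$. Moreover, $\chi_{j+i}\le\rho^{i+1}$, $\vartheta_j\le\rho$, and $\vartheta_{j+i}\le0.9^{2^{i-1}}$ for $i\ge1$.

*Recursions.* Define the size of a trajectory as $(\sum_iN_i\|w_{(i)}\|_{\rm rms}^2)^{1/2}$, where phase $i$ has length parameter $N_i$ and is played at $w_{(i)}$. For the block $\mathsf B_k(N)$ acting on $\mathcal V_j$, let $E_k,J_k,R_k$ be the least constants, uniform in $N$, with these properties:

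- Started at zero, the block ends with rms norm at most $E_k/\sqrt N$, and its trajectory has size at most $J_k$.
- Started at $w$ without errors, its trajectory has size at most $R_k\sqrt N\|w\|_{\rm rms}$.

All three vanish for $k=-1$. Put $\omega_1=2/9$ and $\omega_2=3/4$. Splitting the block into its three parts gives
$$E_k\le\big(\vartheta_k\omega_1^{-1/2}+\omega_2^{-1/2}\big)E_{k-1}+6\vartheta_k\rho^k,$$
$$R_k^2\le(\omega_1+\omega_2\vartheta_k^2)R_{k-1}^2+\vartheta_k^2/36,$$
$$J_k\le\sqrt2J_{k-1}+E_{k-1}+R_{k-1}\big(2\chi_kE_{k-1}+6\rho^k\big).$$
In the last line, the first term covers the effect of each sub-block's errors within that sub-block. The second covers the middle phase. The third covers the error-free evolution, through the second sub-block, of the point reached after the middle phase.

For $k<j$, the inequality $\omega_1^{-1/2}+\omega_2^{-1/2}<3.28<\rho$ gives $E_k=\mathcal O(\rho^k)$. Also $R_k\le1$, and hence $J_k=\mathcal O(\rho^k)$.

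For $k=j+i$, the doubly exponential decay of $\vartheta_{j+i}$ gives
$$E_{j+i}=\mathcal O(\rho^j\omega_2^{-i/2}),\qquad R_{j+i}=\mathcal O(\omega_1^{i/2}).$$
Since $\rho\sqrt{\omega_1/\omega_2}>\sqrt2>\omega_2^{-1/2}$, the third recursion then gives $J_{j+i}=\mathcal O(\rho^{j+i}(\omega_1/\omega_2)^{i/2})$.

*Summation.* Every $N_i\ge1$, so $\lceil N_i\rceil\le2N_i$. The regret on $\mathcal V_j$ is thus at most $\rho^{1-j}$ times the squared size of the trajectory. Let $w^{[j]}$ be the projection of $w$ onto $\mathcal V_j$. Since $\rho\omega_1<1$ and $\rho\omega_1/\omega_2=80/81$, this regret is
$$\mathcal O\big(\rho^{-K}N\|w^{[j]}\|_{\rm rms}^2+\rho^K(80/81)^{K-j}\big).$$
Summing over $j\le K+1$ proves the first claim.

If $\mu\bar\eta>1$, every eigenvalue has $j\le K$, and (16) gives $|P_K|\le0.9/\rho^2<\frac1{10}$. The bounds $E_K=\mathcal O(\rho^j\omega_2^{-(K-j)/2})$ sum over $j$ to $\mathcal O(\rho^K)$. This proves the second claim. ∎
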